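# What derivatives are worth in post-stratified importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-stratified importance sampling models the one-dimensional law of the importance ratio and uses derivatives of the densities to fit its tail. We determine how much any method can gain from the locations of the $S$ draws and from $J$ derivatives of the target at those draws. We assume a known elliptical proposal in a fixed dimension $d>2s$, where $s>\max(J,1)$. Above a threshold, the ratio must increase along rays, with $s$-smooth level sets that cut off comparable proposal mass in all directions. For every compact convex model of the weight distribution above the threshold, and every continuous linear functional, the minimax risk equals an explicit one-dimensional modulus, up to constants. For the marginal density, the locations alone do not improve the rate once $d\ge s(2s-1)$. Gradients cannot give root-$S$ accuracy once $d>4(s-1)^2$, whereas second derivatives always do. Under a second-order Pareto model for the marginal law, derivatives do not change the optimal rate for the tail shape or for bounded smooth target expectations. If the Pareto condition holds along every ray, one derivative improves both rates polynomially in large dimensions, and a tuning-free estimator is optimal outside one boundary case.

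**Keywords**: importance sampling, heavy-tailed density, minimax rate, poststratification, score-based Monte Carlo

## 1. Introduction

*The task.* We have independent draws $\theta_1,\dots,\theta_S$ from a proposal $q$ on $\mathbb R^d$, and a target $p$ known up to a constant. Writing $r=p/q$ and $W=r(\theta)$, we want
$$\mu=\mathbb E_p[h]=\frac{\mathbb E_q[Wh]}{\mathbb E_q[W]}.$$
When $W$ has a Pareto tail of shape $k\in(1/2,1)$, the sample averages typically have infinite variance and error of order $S^{-(1-k)}$.

*Why model the weights, and why differentiate.* Pareto smoothing (Vehtari et al., 2024) stabilizes the averages by fitting the tail of $W$. Yao and Tikhonov (2026) go further. They fit the whole law of $W$ and the regression of $h$ on $W$, and then integrate in one dimension. They also observe that two derivatives of $r$ at a draw give an unbiased observation of the score of the law of $W$, and they use these scores to fit the Pareto tail. They prove consistency, without a rate in $S$.

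*The limits of this approach are not classical.* Lower bounds for density and tail estimation assume that only the scalar sample is seen. An importance sampler sees more: each weight is an exact evaluation of a smooth function at a known point, possibly with derivatives. The classical bounds therefore leave two questions open. How much is lost by reducing the sample to one dimension? And what do the derivatives add?

*Outline of the results.* We answer both questions, at the level of rates, for the class of targets defined below. The lower bounds apply to all estimators that evaluate the target only at the draws.

1. **A one-dimensional formula.** Theorem 1 gives the minimax risk for any continuous linear functional over any compact convex model of the upper weight distribution. The dimension and the derivatives enter only through a weighted Sobolev norm on the half-line.
2. **The marginal density.** Theorem 2 gives the optimal exponent for each $J$. In large dimensions, second derivatives are necessary and sufficient for root-$S$ estimation.
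3. **The tail and the expectation.** Under a marginal Pareto model the optimal exponents do not depend on $J$ (Theorem 3). Under a Pareto model along rays, in large dimensions, they jump between $J=0$ and $J=1$ (Theorem 4).

### 1.1. Level sets and the observation scheme

Fix $s>1$, an integer $0\le J<s$, and a dimension $d>2s$. The proposal is known, smooth, positive and, after an affine change of variables, spherically symmetric. Put
$$\omega=\theta/|\theta|,\qquad U=\Pr_{\theta'\sim q}(|\theta'|>|\theta|),\qquad t=-\log U,\qquad X=\log W.$$
Then $(U,\omega)$ are smooth coordinates away from the origin. Under $q$ they are independent and uniform on $(0,1)$ and on the sphere $\Omega$. We write $d\omega$ for the uniform probability measure.

Let $\ell=\lceil s\rceil-1$. For a function $v(x,\omega)$, let $\|v\|_x$ be its $C^s$ norm on $[x,x+1]\times\Omega$. This is the largest of the suprema of its derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$, in a fixed finite atlas.

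A target is **$L$-regular** if $\log r$ is $C^J$ and there is a *profile* $u:[-1,\infty)\times\Omega\to(0,1/2]$ such that, for all $x\ge-1$,
$$X>x\iff U<u(x,\omega),$$
and the survival function $H(x)=\Pr_q(X>x)=\int u(x,\omega)\,d\omega$ satisfies
$$-\partial_xu\ge H(x)/L,\qquad \|u\|_x\le LH(x),\qquad H(0)\ge1/L. \tag{1}$$
A function $H$ alone is $L$-regular if $u=H$ is such a profile. The survival function of an $L$-regular target is itself $L$-regular. The threshold $-1$ is a normalization, since $p$ can be rescaled, and no derivative bounds are imposed below it. Section 4 gives examples.

On $\{X>-1\}$ the pair $(X,\omega)$ has density $f=-\partial_xu$, and (1) implies
$$f\asymp u\asymp H,\qquad 1/L\le -H'/H\le L. \tag{2}$$
Here and below, constants depend on $d$, $s$ and the fixed parameters of the class, but not on $S$.

*Observations.* An estimator sees each $\theta_i$ and all derivatives of $\log r$ and of $h$ of order at most $J$ at $\theta_i$. Since $u(X,\omega)=U$, a draw with $X_i>-1$ reveals the following about the target, and nothing else: the point $z_i=(X_i,\omega_i)$ and the derivatives of $u$ of order at most $J$ at $z_i$.

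*Integrands.* When $h$ is involved, we assume
$$h\in C^\ell,\quad |h|\le L,\quad\text{and}\quad \|h\|_t\le L\ \text{ for } t\ge\log 2\text{ in the coordinates }(t,\omega), \tag{3}$$
and we write $G(x)=\mathbb E_q[h\,\mathbf 1\{X>x\}]$.

*Rates.* A sequence $\epsilon_S$ is a *lower bound* over a class if, for some $c>0$ and all large $S$, every estimator errs by at least $c\epsilon_S$ with probability at least $1/5$ at some member of the class. It is the *minimax rate* if, in addition, some estimator has error $O_p(\epsilon_S)$ uniformly over the class.

## 2. Proposed method

Near level $x$ there are about $SH(x)$ draws, so their spacing is
$$\Delta(x)=\min\{1,(SH(x))^{-1/d}\}.$$
The variances of our estimators are governed by
$$V_*=\frac HS,\qquad V_j=\frac{H\Delta^{2(s-j)}}{S}\quad(0\le j\le J). \tag{4}$$
By (2), all these functions vary by bounded factors over unit intervals. We reconstruct the profile from half of the sample and correct the reconstruction with the other half.

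### 2.1. Level sets via local interpolation

Choose small closed balls $B_1,\dots,B_N$ in $[0,1]^d$ such that any choice of one point from each is unisolvent for polynomials of degree at most $\ell$, with uniformly bounded Lagrange polynomials. Small balls around one unisolvent set will do.

Given $z=(x,\omega)$, work in a chart containing a neighborhood of $z$ of fixed size. Call a dyadic scale $\eta\le\eta_0$ *filled* if each $z+\eta B_m$ contains a sample point. Here $\eta_0$ is a small dyadic constant. At the smallest filled scale, interpolate the observed values of $v$ at one point from each ball. Let $\hat v_j(z)$ be the $j$th $x$-derivative of the interpolant at $z$, or zero if no scale is filled.

**Lemma 1.** *If $n$ independent points have density at least $\lambda$ on $[x,x+1]\times\Omega$, then for $j<s$ and $m\ge1$,*
$$\big(\mathbb E|\hat v_j(z)-\partial_x^jv(z)|^m\big)^{1/m}\le C_m\|v\|_x\min\{1,(n\lambda)^{-1/d}\}^{s-j}.$$

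Applied to $u$, this gives estimates $\hat u_j$ with error of order $H\Delta^{s-j}$. We clip $\hat u_0$ to $[0,1]$. Applied to $h$ in the coordinates $(t,\omega)$, it gives $\hat h$, which we clip to $[-L,L]$ and set to zero for $t<\log2$.

### 2.2. Unbiased estimation of the marginal law

Let $\mathbb P_2$ denote the average over the second half of the sample. Let $\varphi$ be bounded with compact support in $[0,\infty)$, and put
$$\Phi(x)=\int_{-\infty}^x\varphi,\qquad K(x)=\mathbf 1\{X>x\}-\mathbf 1\{U<\hat u_0(x,\omega)\}.$$
Define
$$\begin{aligned}
\hat I_*(\varphi)&=-\mathbb P_2\,\varphi(X),\\
\hat I_0(\varphi)&=\iint\varphi\,\hat u_0\,dx\,d\omega+\mathbb P_2\int\varphi K\,dx,\\
\hat I_j(\varphi)&=\iint\varphi\,\hat u_j\,dx\,d\omega+\mathbb P_2\Big[\varphi(X)\frac{\partial_x^ju-\hat u_j}{f}(X,\omega)\Big]\qquad(1\le j\le J),\\
\hat I_h(\varphi)&=\int\varphi(x)\,\mathbb E_q\big[\hat h\,\mathbf 1\{U<\hat u_0(x,\omega)\}\big]dx+\mathbb P_2\Big[\hat h\int\varphi K\,dx+(h-\hat h)\Phi(X)\Big].
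\end{aligned}$$
The integrals involve only $q$ and the reconstructions. The factor $f$ is observed whenever $J\ge1$.

**Lemma 2.** *For an $L$-regular target, these estimators are unbiased for $\int\varphi H'$, $\int\varphi H$, $\int\varphi H^{(j)}$ and, under (3), $\int\varphi G$. Moreover,*
$$\operatorname{Var}\hat I_j(\varphi)\le C\int\varphi^2V_j\quad(j=*,0,\dots,J),\qquad \operatorname{Var}\hat I_h(\varphi)\le C\int(\varphi^2+\Phi^2)V_0.$$

With $\hat u_2=0$, the estimator $\hat I_2$ expresses the identity $\mathbb E_q[\partial_x\log f\mid X=x]=H''(x)/H'(x)$. This is the score identity of Yao and Tikhonov, taken along rays.

### 2.3. Tail extrapolation

Both tail estimators target $\mathbb E_q[Wh]$. We estimate $\mu$ by dividing by the same estimator with $h=1$.

*Extrapolating the marginal law.* Reserve a third of the draws, and let $\hat x$ be their empirical $(1-\tau)$-quantile of $X$. With the remaining draws, set
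$$\frac1{\hat k}=\log\frac{\hat I_0(\mathbf 1_{[\hat x,\hat x+1]})}{\hat I_0(\mathbf 1_{[\hat x+1,\hat x+2]})}$$
and estimate $\mathbb E_q[Wh]$ by
$$\mathbb P_2[\min(W,1)h]+\hat I_h(e^x\mathbf 1_{[0,\hat x]})+\frac{e^{\hat x}\,\hat I_h(\mathbf 1_{[\hat x,\hat x+1]})}{(1-\hat k)(1-e^{-1/\hat k})}. \tag{5}$$
No derivatives are used.

*Extrapolating along rays.* Let $\tilde k$ be the value of $\partial_tX$ at the draw with the largest $t$. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$, and put $F=\vartheta(X)Wh$. With $\mathbb P_S$ the full sample average, estimate $\mathbb E_q[Wh]$ by
$$\mathbb P_S[Wh-F]+\frac{\mathbb P_S[\partial_tF]-\tilde k\,\mathbb P_S[F]}{1-\tilde k}. \tag{6}$$
This needs one directional derivative per draw and has no tail fraction to tune. Any of these estimators may be set to zero when its formula is undefined.

## 3. Theoretical analysis

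### 3.1. Reduction to one dimension

For a perturbation $\delta$ of $H$, define
$$|||\delta|||_H^2=\int_0^\infty\Big\{\frac{(\delta')^2}{V_*}+\sum_{j=0}^J\frac{(\delta^{(j)})^2}{V_j}\Big\}dx. \tag{7}$$
The first term is, up to constants, the Fisher information in the weights. The term $j=0$ accounts for the locations of the draws, and each further term for one more derivative.

A *model* $\mathcal H$ is a convex set of restrictions to $[0,\infty)$ of $L_0$-regular functions, compact under locally uniform convergence. Let $\mathcal P(\mathcal H)$ be the set of $L$-regular targets whose survival function on $[0,\infty)$ belongs to $\mathcal H$.

**Theorem 1 (One-dimensional formula for the minimax risk).** *Let $L>L_0$, let $\mathcal H$ be a model, and let $T:\mathcal H\to\mathbb R$ be affine and continuous. Define*
$$\varpi=\sup\big\{|T(H_1)-T(H_0)|:\ H_0,H_1\in\mathcal H,\ |||H_1-H_0|||_{(H_0+H_1)/2}\le1\big\}.$$
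*Then for every $S\ge2$,*
$$c\,\varpi\le\inf_{\hat T}\sup_{\mathcal P(\mathcal H)}\big(\mathbb E[\hat T-T(H)]^2\big)^{1/2}\le C\,\varpi .$$
*The constants depend only on $d,s,L_0,L$. The upper bound is attained by a constant plus $\sum_{j=*,0,\dots,J}\hat I_j(\varphi_j)$. Every estimator errs by at least $c\varpi$ with probability at least $1/4$ at some target in the class.*

The main step is the next lemma. It says that unknown level sets can conceal any small change in the marginal law for which (7) is small.

**Lemma 3 (Concealment).** *Let $H$ be $L_0$-regular and let $L>L_0$. There are constants $\varepsilon_0,C>0$, depending only on $d,s,L_0,L$, with the following property. Suppose $\delta$ vanishes on $[-1,-1/4]$ and $\|\delta\|_x\le\varepsilon_0H(x)$ for all $x\ge-1$. Then there are two priors on $L$-regular targets, with survival functions exactly $H$ and $H+\delta$, whose data distributions satisfy*
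$$\mathrm{TV}(P_0,P_1)\le C\,|||\delta|||_H,$$
*where the integral in (7) now starts at $-1$. All these targets share the set $\{X\le-1\}$ and agree on it.*

### 3.2. The marginal density

From now on $L$ is sufficiently large in terms of $s$.

**Theorem 2.** *Fix $w_0\ge1$. Over $L$-regular targets, the minimax rate for the density of $W$ at $w_0$ is $S^{-e_J}$, where*
$$e_0=\max\Big\{\frac{s-1}{2s-1},\ \frac{s-1}{2s+1}\Big(1+\frac{2s}d\Big)\Big\},\qquad e_1=\frac{s-1}{2s-1}\Big(1+\frac{2s-2}d\Big),$$
$$e_J=\frac12+\frac{2s-3}{2d}\qquad(2\le J<s).$$

The density is $(s-1)$-smooth, so a kernel estimate from the weights alone has exponent $(s-1)/(2s-1)$. Without derivatives, discarding the locations is therefore harmless exactly when $d\ge s(2s-1)$. With gradients, $e_1<1/2$ exactly when $d>4(s-1)^2$. In those dimensions the second derivatives in the score identity cannot be avoided by any root-$S$ method. Derivatives beyond the second add nothing to the rate.

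### 3.3. The Pareto shape and the target expectation

Fix $\rho,A>0$ and $k_+\in(1/2,1)$. Both classes below consist of $L$-regular targets and integrands satisfying (3).

The *marginal Pareto class* restricts only the two functions that poststratification models. It requires that, for some $k\in[1/2,k_+]$, $c_H\ge1/L$ and $c_G\in\mathbb R$,
$$|H(x)-c_He^{-x/k}|+|G(x)-c_Ge^{-x/k}|\le Ae^{-(1+\rho)x/k}\qquad(x\ge0). \tag{8}$$

**Theorem 3 (Marginal Pareto tails).** *Put $a=\frac12+\frac sd$. Over the marginal Pareto class, for every $0\le J<s$, the minimax rates for $k$ and $\mu$ are*
$$S^{-\frac{a\rho}{a+\rho}}\qquad\text{and}\qquad S^{-\min\left\{\frac12,\ \frac{a(1-k_++\rho)}{a+\rho}\right\}}.$$
*They are attained by $\hat k$ and (5), with $\tau=S^{-a/(a+\rho)}$.*

As $d$ grows, the first exponent tends to $\rho/(1+2\rho)$, the exponent of Hall and Welsh (1984) for a scalar sample.

The *raywise Pareto class* requires instead that, for some $k\in[1/2,k_+]$,
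$$|\partial_tX-k|+|\partial_th|\le Ae^{-\rho t}\qquad\text{on }\{X>-1\}. \tag{9}$$

**Theorem 4 (Raywise Pareto tails).** *Over the raywise Pareto class:*

*(a) For $1\le J<s$, the minimax rate for $k$ is $S^{-\rho}$. If $\rho\ne k_+-1/2$, the minimax rate for $\mu$ is $S^{-\min\{1/2,\,1-k_++\rho\}}$. These rates are attained by $\tilde k$ and (6).*

*(b) For $J=0$ and $d>2s+1$, the sequences $S^{-b\rho}$ and $S^{-b(1-k_++\rho)}$ are lower bounds for $k$ and $\mu$, where*
$$b=\frac{1+2s/(d-1)}{1+2\rho}.$$

For large $d$ we have $b<1$ and $b(1-k_++\rho)<1/2$. One derivative then improves both rates by a power of $S$. If $\rho>k_+-1/2$, it restores root-$S$ accuracy although the weights have infinite variance.

## 4. Examples

Let $p$ and $q$ be multivariate Student distributions with arbitrary locations and scale matrices, and degrees of freedom $\nu_p<\nu_q$. Expanding in $1/|\theta|$ gives, for large $t$,
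$$X=kt+g(e^{-t/\nu_q},\omega),\qquad k=1-\nu_p/\nu_q,$$
with $g$ smooth. After rescaling $p$, the implicit function theorem shows that the target is regular for every $s$. The bound on $\partial_tX$ in (9) holds with $\rho=1/\nu_q$. A Cauchy target with a $t_3$ proposal has $k=2/3$ and $\rho=1/3$.

The table evaluates the minimax exponents for $k_+=2/3$, $\rho=1/3$, $s=3$ and $d=50$. The usual importance sampling exponent at this shape is $1/3$.

| Estimand and class | $J=0$ | $J=1$ | $J=2$ |
|---|---|---|---|
| Density of $W$ | 0.400 | 0.432 | 0.530 |
| $k$, marginal Pareto | 0.209 | 0.209 | 0.209 |
| $\mu$, marginal Pareto | 0.418 | 0.418 | 0.418 |
| $k$, raywise Pareto | at most 0.225 | 0.333 | 0.333 |
| $\mu$, raywise Pareto | at most 0.449 | 0.500 | 0.500 |

## 5. Discussion

### 5.1. Why exact evaluations behave like noisy ones

Features of a level set smaller than the spacing $\Delta$ cannot be reconstructed. They perturb the $j$th derivative of the profile by a relative amount $\Delta^{s-j}$, and so act as observation noise. Differentiation amplifies a narrow change in $H$ more than it amplifies this noise, which is why it helps to estimate the density. A change in the Pareto shape is spread over a unit interval of levels and gains no such amplification. Condition (9) changes the outcome because it makes the noise in the radial derivative vanish in the tail.

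### 5.2. Relation to earlier work

*Importance sampling and tails.* The questions studied here come from Yao and Tikhonov (2026). They announce a companion paper on the score method, which we have not seen. Chatterjee and Diaconis (2018) and Block and Shetty (2026) relate the required sample size to the distribution of the ratio, without smoothness or derivative information. The extrapolation in (5) follows the idea of Peng (2001).

*Derivatives and surrogates.* Root-$S$ density estimators based on integration by parts or conditioning are known (Adib and Jarzynski, 2005; Laub et al., 2019; L'Ecuyer et al., 2022). So are multilevel and surrogate density estimators (Giles et al., 2015; Ditkowski et al., 2020). Correcting an interpolant by Monte Carlo, with exponent $1/2+s/d$, goes back to Bakhvalov (1959); see Krieg et al. (2022) for independent points. Estimator (6) is a Stein control variate in the sense of Assaraf and Caffarel (1999) and Oates et al. (2017). Our contribution is the norm (7), the matching lower bound against all estimators, and the rates that follow.

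*Minimax methods.* Describing risk by a modulus is due to Donoho and Liu (1991). Our duality argument follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Hiding a functional behind a random nuisance function is also established (Robins et al., 2009). Here the observations are noiseless and the design depends on the nuisance, which calls for the construction in Appendices A.3 and A.4.

### 5.3. Limitations and future work

The results concern rates in a fixed dimension. Scores may still improve constants substantially under (8). We do not treat $d\le2s$, adaptation to $\rho$ in Theorem 3, or methods that evaluate $p$ at new points.

Condition (1) excludes ratios whose large values concentrate in a shrinking set of directions, as they do for shifted or anisotropic Gaussians. The lower bounds remain valid for any larger class, but the upper bounds are proved only under (1). Finally, the estimators of Section 2.2 integrate a reconstruction over $d$ dimensions, and we make no claim about their computational cost.

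## Appendix A. Proofs

*Overview.* Sections A.1 and A.2 prove the variance bounds. Section A.3 compares two mixtures by shifting a nuisance function so that the observations stay fixed. Section A.4 constructs a nuisance that also leaves the marginal law unchanged. Theorem 1 then follows by duality, and the other theorems by choosing perturbations.

We use the following testing bound repeatedly. If two priors give data laws within total variation $1/2$, and the estimand takes a constant value under each, then every estimator errs by half the difference with probability at least $1/4$ at some target. If the estimand only concentrates within $o(1)$ times that difference, the same holds with a third of the difference and probability $1/4-o(1)$.

### A.1. Lemma 1

Let $\hat\eta$ be the scale used, with $\hat\eta=2\eta_0$ if none is filled. Interpolation reproduces the Taylor polynomial of $v$ at $z$, and the remainder at the nodes is at most $C\|v\|_x\hat\eta^s$. The error is therefore at most $C\|v\|_x\hat\eta^{s-j}$. For dyadic $\eta\le\eta_0$,
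$$\Pr(\hat\eta>\eta)\le\Pr(\eta\text{ is not filled})\le N\exp(-cn\lambda\eta^d).$$
Summing over scales gives the moment bound. ∎

### A.2. Lemma 2

Each estimator is unbiased conditionally on the first half of the sample. Its variance is thus at most $C/S$ times the second moment of one summand. For $\hat I_*$ this moment is $\int\varphi^2|H'|$. For $j\ge1$, Lemma 1 and (2) bound it by
$$\iint\varphi^2\,\frac{\mathbb E(\partial_x^ju-\hat u_j)^2}{f}\le C\int\varphi^2H\Delta^{2(s-j)}.$$

For $j=0$, let $e(x)=|\hat u_0-u|(x,\omega)$. Its $L^3$ norm is at most $CH\Delta^s$, and $H\Delta^s$ decreases in $x$. If $K(x)\ne0$, then $U$ lies within $e(x)$ of $u(x,\omega)$. For $x<y$, we have $u(x,\omega)-u(y,\omega)\ge cH(x)\min(1,y-x)$. Markov's and Hölder's inequalities give
$$\begin{aligned}
\Gamma(x,y):=\mathbb E|K(x)K(y)|&\le\mathbb E\big[e(y)\,\mathbf 1\{e(x)+e(y)\ge cH(x)\min(1,y-x)\}\big]\\
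&\le CH(y)\Delta(y)^s\min\Big\{1,\frac{\Delta(x)^{2s}}{\min(1,y-x)^2}\Big\}.
\end{aligned}$$
Divide by $S\sqrt{V_0(x)V_0(y)}$ and write $\sigma=\Delta(x)^s$. For $y-x\le1$ the result is at most $C\sigma/(\sigma^2+(y-x)^2)$, and $\sigma\asymp\Delta(y)^s$. For $y-x>1$ it is at most $C\sqrt{H(y)/H(x)}\le Ce^{-(y-x)/2L}$. The normalized kernel is symmetric and has bounded row integrals. By Schur's test,
$$\iint|\varphi(x)\varphi(y)|\,\Gamma(x,y)\,dx\,dy\le CS\int\varphi^2V_0.$$

The same bound covers $\hat h\int\varphi K$, since $\hat h$ is bounded. Finally, $(t,\omega)$ has density $U$, and $U\asymp H(X)$ on $\{X\ge0\}$. Lemma 1 therefore gives $\mathbb E[(h-\hat h)^2\Phi(X)^2]\le CS\int\Phi^2V_0$. ∎

### A.3. A comparison of mixtures

Consider regular profiles $u_{\varepsilon,\zeta}$ indexed by $\varepsilon\in[0,1]$ and countably many $\zeta_\lambda\in[-1,1]$. Suppose that they all equal one function of $x$ for $x\le-1/2$, and that $\partial_\varepsilon u\to0$ as $x\to\infty$. Complete them to targets using one fixed radial $C^\ell$ extension of $X$ on $\{X\le-1\}$. Suppose that $Y=u$, or else $Y=\log u$, has the form
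$$Y_{\varepsilon,\zeta}=Y_0+\varepsilon D+\sum_\lambda\zeta_\lambda b_\lambda .$$
Give the $\zeta_\lambda$ independent priors with density $\pi(y)\propto(1-y^2)_+^4$, and let $P_\varepsilon$ be the resulting law of the data. Let $z$ list the points $z_i=(X_i,\omega_i)$ with $X_i>-1$.

**Lemma 4.** *Suppose that for almost every $z$ there is a finitely supported vector $v(z)$, measurable in $z$, such that $R=\sum_\lambda v_\lambda b_\lambda$ and $D$ have the same derivatives of order at most $J$ at every $z_i$. Then*
$$\mathrm{TV}(P_0,P_1)^2\le C\sup_{\varepsilon,\zeta}\mathbb E_{\varepsilon,\zeta}\sum_i\Big[(\partial_\varepsilon\log f)^2+\Big(\frac{\partial_xR}{\partial_xY}\Big)^2\Big](z_i)+C\sum_\lambda\sup_{\varepsilon,\zeta}\mathbb E_{\varepsilon,\zeta}\,v_\lambda^2 .$$

*Proof.* Draws with $X_i\le-1$ contribute likelihood factors and observations that do not depend on $(\varepsilon,\zeta)$. Fix $z$ and the coordinates of $\zeta$ outside the support of $v(z)$. The rest of the joint density is
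$$m_\varepsilon(\zeta)=\prod_{\lambda:\,v_\lambda\ne0}\pi(\zeta_\lambda)\prod_if_{\varepsilon,\zeta}(z_i).$$
This is a compactly supported $C^2$ function of finitely many variables.

Substitute $\zeta=\xi-\varepsilon v(z)$. The substitution has Jacobian one, and the data become a function of $(z,\xi)$ that does not involve $\varepsilon$. Differentiating $m_\varepsilon(\xi-\varepsilon v)$ in $\varepsilon$ and integrating over all variables gives
$$\mathrm{TV}(P_0,P_1)\le\int_0^1\mathbb E_\varepsilon\big|\partial_\varepsilon\log m_\varepsilon-\partial_v\log m_\varepsilon\big|\,d\varepsilon ,$$
where $\partial_v$ is the derivative in $\zeta$ in the direction $v$.

Given $\zeta$, the first term is a sum of $S$ independent variables, counting zero for draws with $X_i\le-1$. They are centered, because $\iint\partial_\varepsilon f=0$. Its second moment is therefore $\mathbb E\sum_i(\partial_\varepsilon\log f)^2(z_i)$.

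For the second term, $\int\partial_v^2m_\varepsilon\,d\zeta=0$. For either choice of $Y$ we have $\partial_v^2\log f=-(\partial_xR/\partial_xY)^2$. Hence
$$\mathbb E_\varepsilon(\partial_v\log m_\varepsilon)^2=-\mathbb E_\varepsilon\,\partial_v^2\log m_\varepsilon=\mathbb E_\varepsilon\sum_\lambda v_\lambda^2(-\log\pi)''(\zeta_\lambda)+\mathbb E_\varepsilon\sum_i\Big(\frac{\partial_xR}{\partial_xY}\Big)^2(z_i).$$
The function $(-\log\pi)''$ is nonnegative and $\pi$-integrable. Conditioning on $\zeta$ in each summand completes the proof. ∎

### A.4. Lemma 3

**Step 1: the prior.** Choose a chart of $\Omega$ onto $[-2,2]^{d-1}$ in which $d\omega$ is a multiple of Lebesgue measure. Let $\chi$ be smooth and supported in $[-1,1]^{d-1}$, with $\int\chi\,d\omega=1$. Put $D=\delta(x)\chi(\omega)$. Its support lies in $\mathcal K=[-1/4,\infty)\times[-1,1]^{d-1}$.

For each multi-index $|\beta|\le J$, choose a smooth $B_\beta$ supported in $[-9,9]^d$ that equals $z^\beta$ near $[0,1]^d$ and integrates to zero in $\omega$ for every $x$. To construct it, cut off $z^\beta$ and subtract a translate in an $\omega$ direction.

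Call a dyadic cube $Q=z_Q+\eta[0,1)^d$ *admissible* if it meets $\mathcal K$ and $\eta\le\min\{2^{-6},\Delta(x_Q)\}$. Let $Q^*=z_Q+\eta[-9,9]^d$. Fix $\kappa>0$ with $2s+2\kappa<d$, and for admissible $Q$ put
$$b_{Q,\beta}(z)=\sigma_QB_\beta\Big(\frac{z-z_Q}\eta\Big),\qquad\sigma_Q=\varepsilon_0H(x_Q)\,\eta^s\Big(\frac\eta{\Delta(x_Q)}\Big)^\kappa .$$
Let $u_{\varepsilon,\zeta}=H+\varepsilon D+\sum\zeta_{Q,\beta}b_{Q,\beta}$.

At each scale the supports have bounded overlap. The terms of scale $\eta$ thus contribute at most $C\varepsilon_0H(x)(\eta/\Delta(x))^\kappa$ to $\|\cdot\|_x$, and only scales $\eta\le C\Delta(x)$ occur. Summing gives $\|u_{\varepsilon,\zeta}-H\|_x\le C\varepsilon_0H(x)$. So all the profiles are $L$-regular when $\varepsilon_0$ is small. They equal $H$ for $x\le-1/2$, and their $\omega$-average is exactly $H+\varepsilon\delta$.

**Step 2: the shift.** For $z_i\in\mathcal K$, let $Q_i$ be the largest admissible cube containing $z_i$ such that $Q_i^*$ contains no other listed point. It exists almost surely. Choose the coefficients $v_{Q_i,\beta}$ so that $\sum_\beta v_{Q_i,\beta}b_{Q_i,\beta}$ equals, near $z_i$, the Taylor polynomial of $D$ of order $J$ at $z_i$. Set all other coefficients to zero.

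Each of these corrections vanishes near every other listed point, so the hypothesis of Lemma 4 holds. Also $|\partial_xR(z_i)|\le|\partial_xD(z_i)|$, including when $J=0$, since $R$ is then constant near $z_i$. The first term in Lemma 4 is therefore at most $CS\int(\delta')^2/H$.

**Step 3: the cost of the shift.** If $Q=Q_i$ has side $\eta$, then
$$v_{Q,\beta}^2\le C\sigma_Q^{-2}\sum_{j\le J}\eta^{2j}\delta^{(j)}(X_i)^2.$$
Given $(\varepsilon,\zeta)$ and $z_i\in Q$, the probability that $Q_i=Q$ is at most $C(\eta/\Delta)^d$. Indeed, if the parent of $Q$ is admissible, its enlargement must contain another point, which has probability at most $CSH\eta^d\le C(\eta/\Delta)^d$. If the parent is not admissible, then $\eta\ge c\Delta$ and the bound is trivial.

Since $f\le CH$, we obtain, uniformly in $(\varepsilon,\zeta)$,
$$\mathbb E\,v_{Q,\beta}^2\le C\sum_{j\le J}\int_Q\Big(\frac\eta\Delta\Big)^{d-2\kappa-2(s-j)}\frac{(\delta^{(j)})^2}{V_j}\,dz.$$
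The exponents are positive. Summing over the cubes of one scale, and then over scales $\eta\le C\Delta(x)$, gives at most $C\sum_j\int(\delta^{(j)})^2/V_j$. Lemma 4 completes the proof. ∎

### A.5. Theorem 1

**Lower bound.** Take $H_0,H_1$ as in the definition of $\varpi$. Let $H$ be the average of regular extensions of them to $[-1,\infty)$. It is $L_0$-regular, because the conditions (1) are convex.

Extend $\delta=H_1-H_0$ from $[0,\infty)$ to $x<0$ by the reflection $\sum_{m=1}^{\ell+1}c_m\delta(-x/m)$, with coefficients chosen to match $\ell$ derivatives at zero. Multiply by a smooth cutoff that equals one near zero and vanishes for $x\le-1/4$. The extension satisfies $\|\delta\|_x\le CH(x)$ and
$$\|\delta^{(j)}\|_{L^2[-1,0]}\le C\sum_{i\le j}\|\delta^{(i)}\|_{L^2[0,1]}\qquad(j\le\ell).$$
Since $V_0\le\dots\le V_J\le V_*$, its norm (7) over $[-1,\infty)$ is bounded by a constant.

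Apply Lemma 3 to $\epsilon\delta$, for a small constant $\epsilon\le1/2$. The total variation is at most $1/2$. On $[0,\infty)$, both $H$ and $H+\epsilon\delta$ belong to $\mathcal H$, and their values of $T$ differ by $\epsilon|T(H_1)-T(H_0)|$. The testing bound gives the claim.

**Upper bound.** Let $\varphi=(\varphi_*,\varphi_0,\dots,\varphi_J)$ consist of bounded, compactly supported functions, and put
$$I_\varphi(H)=\int\varphi_*H'+\sum_{j=0}^J\int\varphi_jH^{(j)},\qquad \mathcal V(\varphi,H)=\sum_{j=*,0,\dots,J}\int\varphi_j^2V_j(H).$$
Because $d>2s$, each $V_j$ is a concave increasing function of $H(x)$ that vanishes at zero.

For $H_0,H_1,H_2\in\mathcal H$, let $N=|||H_1-H_0|||_{H_2}$, and suppose that $N<\infty$. Put $\epsilon=1/(2+2N)$ and $\tilde H_i=(1-\epsilon)H_2+\epsilon H_i$ for $i=0,1$. The midpoint of $\tilde H_0$ and $\tilde H_1$ is at least $H_2/2$. Their squared distance in the definition of $\varpi$ is thus at most $2\epsilon^2N^2\le1$, and so
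$$T(H_1)-T(H_0)\le2\varpi(1+N). \tag{10}$$
Taking $H_2=(H_0+H_1)/2$ always makes $N$ finite. Hence $T$ is constant if $\varpi=0$, and we may assume $\varpi>0$.

Consider
$$\Psi=T(H_1)-T(H_0)-I_\varphi(H_1-H_0)+\mathcal V(\varphi,H_2)/\varpi .$$
It is convex in $\varphi$, and concave and continuous on the compact convex set $\mathcal H^3$. Continuity follows from the Arzelà–Ascoli theorem, since all derivatives involved have order less than $s$. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the infimum and the supremum. By (10),
$$\inf_\varphi\sup_{\mathcal H^3}\Psi=\sup_{\mathcal H^3}\Big\{T(H_1)-T(H_0)-\frac{\varpi N^2}4\Big\}\le6\varpi,$$
where triples with $N=\infty$ contribute $-\infty$.

So for some $\varphi$, the oscillation of $T-I_\varphi$ on $\mathcal H$ is at most $7\varpi$, and $\sup_H\mathcal V(\varphi,H)\le7\varpi^2$. By Lemma 2, a suitable constant plus $\sum_j\hat I_j(\varphi_j)$ has bias and standard deviation at most $C\varpi$. ∎

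### A.6. Theorem 2

Let $x_0=\log w_0$. The density is $-H'(x_0)/w_0$. By Theorem 1, it suffices to compute $\varpi$ for $T(H)=H'(x_0)$ on the model of all $L_0$-regular functions, for every large $L_0$. The class of $L$-regular targets lies between two classes of the form covered by that theorem.

Near $x_0$ we have $H\asymp1$ and $\Delta\asymp\Delta_0:=S^{-1/d}$. A feasible difference $\delta$ has bounded $C^s$ norm, and in $L^2[x_0,x_0+1]$ it satisfies
$$\|\delta'\|_2\le CS^{-1/2},\qquad\|\delta^{(j)}\|_2\le CS^{-1/2}\Delta_0^{s-j}\quad(j\le J). \tag{11}$$
For $\eta\le1$, Taylor's theorem and the equivalence of norms on polynomials give
$$|\delta'(x_0)|\le C\eta^{s-1}+C\eta^{j-3/2}\|\delta^{(j)}\|_2\qquad(j=0,1).$$
Choose
$$\eta=\min\big\{S^{-1/(2s-1)},\ (\Delta_0^{2s}/S)^{1/(2s+1)}\big\}\ \text{ if }J=0,\qquad\eta=(\Delta_0^{2s-2}/S)^{1/(2s-1)}\ \text{ if }J=1.$$
Then $\varpi\le C\eta^{s-1}=CS^{-e_J}$. For $J\ge2$, use instead
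$$|\delta'(x_0)|\le\Delta_0^{-1/2}\|\delta'\|_2+\Delta_0^{1/2}\|\delta''\|_2\le CS^{-1/2}\Delta_0^{s-3/2}=CS^{-e_J}.$$

For the reverse inequalities, perturb $H=e^{-2x}/20$ by $\delta=c\,\sigma B((x-x_0)/\eta)$. Here $B$ is smooth and compactly supported, with $B'(0)=1$. For $J\le1$, use the same $\eta$ and $\sigma=\eta^s$, noting that $\eta\le\Delta_0$ when $J=1$. For $J\ge2$, use $\eta=\Delta_0$ and $\sigma=\Delta_0^s(S\Delta_0)^{-1/2}$.

In each case $\sigma\le\eta^s$, so $H+\delta$ is regular for small $c$. Also $\|\delta^{(j)}\|_2\le Cc\,\sigma\eta^{1/2-j}$, so (11) holds with an arbitrarily small constant. Finally $\delta'(x_0)=c\,\sigma/\eta=cS^{-e_J}$. ∎

### A.7. Theorem 3

The choice of $\tau$ gives $(S\tau)^{-a}=\tau^\rho$ and $S\tau\to\infty$.

**Upper bound.** The ratio $H(\hat x)/\tau$ tends to one in probability, uniformly over the class. By (8), we may condition on $\hat x$ and assume $e^{-\hat x/k}\asymp\tau$. Now $V_0\le S^{-2a}H^{2-2a}$, with $1/2<a<1$ and $k\ge1/2$. Therefore
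$$\int_{\hat x}^\infty V_0\le C\tau^{2+2\rho},\qquad\int_0^{\hat x}e^{2x}V_0\,dx\le Ce^{2\hat x}\tau^{2+2\rho}.$$
By Lemma 2, the estimates of integrals over unit intervals have error $O_p(\tau^{1+\rho})$. The middle term of (5) has error $O_p(\tau^{1-k+\rho})$.

By (8), the two integrals defining $\hat k$ are of order $\tau$, and their ratio is $e^{1/k}+O(\tau^\rho)$. Hence $\hat k-k=O_p(\tau^\rho)$. Next,
$$\mathbb E_q[Wh]=\mathbb E_q[\min(W,1)h]+\int_0^\infty e^xG\,dx,$$
and (8) gives
$$\int_{\hat x}^\infty e^xG\,dx=\frac{e^{\hat x}\int_{\hat x}^{\hat x+1}G}{(1-k)(1-e^{-1/k})}+O(\tau^{1-k+\rho}).$$
So (5) has error $O_p(S^{-1/2}+\tau^{1-k_++\rho})$, and likewise for $h=1$. Since $\mathbb E_qW\ge1/L$, the ratio has the same rate.

**Lower bound.** Let $\alpha=1/k_+$ and $H=e^{-\alpha x}/20$. Define $x_S$ by $e^{-\alpha x_S}=\tau$, and put $\gamma=c_0\tau^\rho$ for a small constant $c_0$. Fix a smooth nondecreasing $\psi$ with $\psi(y)=0$ for $y\le0$ and $\psi(y)=y$ for $y\ge1$. Put
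$$H_1(x)=H(x)\,e^{-\gamma\psi(x-x_S)}. \tag{12}$$
Beyond $x_S+1$ this is exactly Pareto, with $1/k_1=\alpha+\gamma$ and $c_H=e^{\gamma x_S}/20$. For $0\le x\le x_S+1$, its distance from that Pareto function is at most
$$C\gamma(2+x_S-x)H(x)\le Cc_0e^{-(1+\rho)\alpha x}.$$
Since $\gamma x_S\to0$, it satisfies (8) for small $c_0$.

Take a fixed smooth $h\ge0$, not identically zero, supported in $\{U>1/2\}$. Then $G=0$, and in all our targets $\mu$ is a fixed positive constant divided by $Z=\mathbb E_qW$. The two hypotheses are separated by
$$k_+-k_1\asymp\tau^\rho,\qquad Z_0-Z_1=\int e^x(H-H_1)\,dx\asymp\tau^{1-k_++\rho}. \tag{13}$$

The ratio $H_1/H$ does not stay near one, so we first modify it beyond the range of the sample. Let $\Theta(x)=e^{-\gamma\psi(x-2\log S)}$ and $\delta=H_1/\Theta-H$. Then $\|\delta\|_x\le C\gamma(\log S)H(x)$. Also $\delta$ vanishes for $x\le x_S$, and $|\delta^{(j)}|\le C\gamma(1+x-x_S)H$ beyond that point. Hence
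$$|||\delta|||_H^2\le C\gamma^2(S\tau)^{2a}=Cc_0^2.$$
Apply Lemma 3 with $L/2$ in place of $L$, and multiply every profile in the second prior by $\Theta$. The derivatives of $\log\Theta$ are $O(\gamma)$, so the new profiles are $L$-regular for large $S$. Their survival function is $H_1$. The data change only if some $X_i>2\log S$, which has probability $O(1/S)$. The total variation is thus at most $1/2$ for small $c_0$, and (13) gives the lower bounds $\tau^\rho$ and $\tau^{1-k_++\rho}$.

The remaining bound $S^{-1/2}$ is Bakhvalov's argument. Fix the target. Let $h$ be a sum of bounded nonnegative smooth bumps with disjoint supports in $\{U>1/2\}$, each multiplied by an independent random sign of mean $\pm cS^{-1/2}$. Choose the bumps so that each has target expectation $o(1/S)$, while their total expectation is bounded below. The data reveal at most $S$ signs, so the two mixtures are within total variation $1/2$ for small $c$. The values of $\mu$ concentrate at a distance of order $S^{-1/2}$ from each other. ∎

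### A.8. Theorem 4

**Part (a), upper bound.** The smallest $U_i$ is $O_p(1/S)$. By (2), that draw has $X>-1$ with probability tending to one. So (9) gives $\tilde k-k=O_p(S^{-\rho})$.

Integrating (9) gives $X\le kt+C$, and $t$ is bounded on $\{-1<X<0\}$. Therefore
$$|F|\le Ce^{kt},\qquad|\partial_tF-kF|\le Ce^{(k-\rho)t}.$$
The variable $t$ is standard exponential and $F$ vanishes near $t=0$, so integration by parts gives $\mathbb E_q\partial_tF=\mathbb E_qF$. The error of (6) is thus
$$(\mathbb P_S-\mathbb E_q)[Wh-F]+\frac{(\mathbb P_S-\mathbb E_q)[\partial_tF-kF]-(\tilde k-k)(\mathbb P_S-\mathbb E_q)[F]}{1-\tilde k}.$$

Suppose $|Y|\le Ce^{\beta t}$, with $\beta<1$ and $\beta\ne1/2$. Truncating at $t=\log S+M$ changes the sample with probability at most $e^{-M}$. Bounding the bias and variance of the truncated average gives
$$(\mathbb P_S-\mathbb E_q)Y=O_p(S^{-\min\{1/2,\,1-\beta\}}).$$
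Applying this with $\beta=0$, $k_+-\rho$ and $k_+$ proves the bound.

**Part (a), lower bound.** Use the radial profiles $H$ and $H_1$ of (12) with $\tau=1/S$, and the same fixed $h$. For $H_1$ we have $\partial_tX=1/(\alpha+\gamma\psi')$. This equals $k_1$ beyond $x_S+1$. Below that level it is within $C\gamma$ of $k_1$, and $e^{-t}\ge c\tau$. So (9) holds for small $c_0$.

The two data sets agree unless some $X_i>x_S$, which has probability at most $1/20$. Now (13) gives the lower bounds $S^{-\rho}$ and $S^{-(1-k_++\rho)}$. The bound $S^{-1/2}$ follows as in A.7.

**Part (b).** Use the notation of (12) with $\tau=S^{-b}$, and put $\eta_S=S^{-1/(d-1)}$. Take finitely many charts onto $[-2,2]^{d-1}$ whose inner cubes $[-1,1]^{d-1}$ cover $\Omega$. Let $B$ be smooth, supported in $[-9,9]^{d-1}$, and equal to one near the unit cube. Fix $\kappa>0$ with $2s+2\kappa<d-1$.

For each dyadic cube $Q$ of side $\eta\le\eta_S$ that meets an inner cube, put $\sigma_Q=\varepsilon_0\eta^s(\eta/\eta_S)^\kappa$. Define
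$$\log u_{\varepsilon,\zeta}=\log H+\varepsilon D+\vartheta(x)\sum_Q\zeta_Q\,\sigma_QB\Big(\frac{\omega-\omega_Q}\eta\Big),\qquad D=-\gamma\psi(x-x_S).$$
The sum has $C^s$ norm $O(\varepsilon_0)$ and supremum $O(\eta_S^s)$, so the profiles are $L$-regular. It affects $\partial_tX=-1/\partial_x\log u$ only for $-1/2\le x\le0$, and there by $o(1)$. As in part (a), condition (9) holds with shape $k_+$ at $\varepsilon=0$ and with shape $k_1$ at $\varepsilon=1$.

For each draw with $X_i>x_S$, take the first chart whose inner cube contains $\omega_i$. In that chart, choose the largest cube $Q\ni\omega_i$ whose enlargement contains the direction of no other listed point. Set $v_Q=D(X_i)/\sigma_Q$. Then $R=D$ and $\partial_xR=0$ at every listed point.

As in Step 3 of A.4, a given cube containing $\omega_i$ is chosen with conditional probability at most $C(\eta/\eta_S)^{d-1}$. Since $f\le CH$,
$$\sum_Q\sup_{\varepsilon,\zeta}\mathbb E\,v_Q^2\le CS\eta_S^{-2s}\sum_{\eta\le\eta_S}\Big(\frac{\eta}{\eta_S}\Big)^{d-1-2s-2\kappa}\int D^2H\le C\gamma^2S\tau\,\eta_S^{-2s}=Cc_0^2 .$$
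The other term in Lemma 4 is at most $C\gamma^2S\tau$, which is smaller. So the total variation is at most $1/2$ for small $c_0$. This proves the bound for $k$.

For each $\zeta$, the values of $Z$ at $\varepsilon=0$ and $\varepsilon=1$ are separated as in (13). Changing one $\zeta_Q$ changes $Z$ by at most $C\eta^{s+d-1}$. By the Efron–Stein inequality, the prior standard deviation of $Z$ is at most
$$C\eta_S^sS^{-1/2}=C\tau^{1/2+\rho}=o(\tau^{1-k_++\rho}),$$
because $k_+>1/2$. The testing bound therefore gives the lower bound $\tau^{1-k_++\rho}$ for $\mu$. ∎
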